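# Clipped Covariance Estimation with the Optimal Competitive Ratio against All Downweightings

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping, trimming and filtering estimate a covariance matrix $\Sigma$ by reducing the weight of some observations. We ask how close an estimator can come, in operator norm, to the best such weights chosen in hindsight by an oracle that knows $\Sigma$. For $n$ observations in $\mathbb R^d$, the benchmark is the risk of this oracle plus the parametric term $\|\Sigma\|/\sqrt n$. We prove that the optimal competitive ratio has order

$$\sqrt{\frac{\log\min(n,d)}{\log\log\min(n,d)}}.$$

Euclidean radial clipping with a tuning-free rule attains this ratio for every distribution with finite second moments, and no estimator has a ratio of smaller order. The upper bound holds even against the one-sided lower deviation of the sample covariance. Its proof rests on a reflection inequality between the two spectral edges of a sum of independent random matrices. We also give a high-confidence version and an affine-equivariant version.

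## 1 Introduction

This paper determines how much is lost by the simplest way of making the sample covariance robust, which is to shorten the longest observations. We compare this method with an oracle that knows the true covariance and may downweight every observation as it pleases. In the worst case over all distributions, data-driven clipping comes as close to that oracle as any estimator can, up to a universal constant.

Let $\hat\Sigma_n=n^{-1}\sum_iZ_iZ_i^\top$ be the sample covariance and let $u_i=Z_i/\|Z_i\|$. Clipping at squared radius $t$ gives

$$\hat\Sigma(t):=\frac{S(t)}n,\qquad S(t):=\sum_{i=1}^n\min\{\|Z_i\|^2,t\}\,u_iu_i^\top .$$

He and Yan (2026) choose $t$ by adding a variance certificate to an estimate of the scalar tail energy $\mathbb E(\|Z\|^2-t)_+$. Their guarantee is relative to the best value of this criterion on a grid, and it has a fourth-moment remainder. It leaves open how good the clipped family is in the first place. The clipping weights depend only on lengths, so methods that also use directions might be far better.

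To settle this question we take as a benchmark

$$\mathrm{Opt}:=\min_{w\in[0,1]^n}\Big\|\frac1n\sum_{i=1}^nw_iZ_iZ_i^\top-\Sigma\Big\| .$$

The weights may depend on both the sample and $\Sigma$. With the normalization $1/n$, this covers clipping at any level in any norm, trimming, and spectral filtering.

The starting observation is that downweighting can only decrease the sample covariance. It cannot repair a direction in which the sample already has too little energy. Hence

$$\mathrm{Opt}\ \ge\ \Lambda:=\max\{\lambda_{\max}(\Sigma-\hat\Sigma_n),0\}.$$

Under heavy tails, $\Lambda$ can be much smaller than $\|\hat\Sigma_n-\Sigma\|$. We show that its expectation nevertheless controls both the bias and the upward fluctuation of every clipped estimator. A suitable level can then be read off from the directions of the clipped observations.

**Related work and the competitive gap.** Wei and Minsker (2017) analyze radial clipping under fourth moments. Ke et al. (2019) tune it by solving an equation for the norm of a truncated second-moment matrix. Our rule is a relative of theirs, with a count in place of the second moment and a different target value. Quantile rules for clipping also appear in private mean estimation (Huang et al., 2021).

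Under moment equivalence, the minimax rate was established by Oliveira and Rico (2024) and Abdalla and Zhivotovskiy (2026), following Mendelson and Zhivotovskiy (2020). These results describe the worst member of a moment class and do not compare an estimator with an oracle on the distribution at hand. Dang et al. (2023) give distribution-by-distribution guarantees for scalar means, under another notion of optimality. The good behavior of the lower spectral edge under weak assumptions is well known (Srivastava and Vershynin, 2013; Koltchinskii and Mendelson, 2015; Oliveira, 2016). To our knowledge, the price of turning such one-sided control into a two-sided estimator has not been determined before.

The closest technical work is that of Tropp (2025, 2026), who brought Stahl's theorem into random matrix theory and combined it with Lindeberg's method to obtain Gaussian comparisons. We borrow this combination. We apply it to the logarithm of the trace exponential, use self-concordance in the sense of Bach (2010), and compare a sum with its own negative.

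**Contributions.**

- We give a tuning-free clipping rule with the competitive ratio stated in the abstract. It uses the full sample and assumes only that $\Sigma$ exists (Theorem 5).
- We prove a matching lower bound for all estimators (Theorem 6).
- We prove a Bennett-type matrix inequality in which the opposite spectral edge replaces the variance (Theorem 2).
- We extend the upper bound to high confidence with corrupted observations (Theorem 9), and both bounds to relative error (Theorem 10).

**Data model.** The vectors $Z_1,\dots,Z_n\in\mathbb R^d$ are independent with law $P$, and $\mathbb E\|Z_1\|^2<\infty$. The target is $\Sigma=\mathbb EZ_1Z_1^\top\neq0$, which is the covariance when $P$ is centered. The two benchmarks are

$$L_n(P):=\mathbb E\Lambda+\frac{\|\Sigma\|}{\sqrt n}\qquad\text{and}\qquad O_n(P):=\mathbb E\,\mathrm{Opt}+\frac{\|\Sigma\|}{\sqrt n},$$

so that $L_n(P)\le O_n(P)$.

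**Notation.** The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $X_i=Z_iZ_i^\top$ and set $u_i=0$ if $Z_i=0$. The function $\lambda_+(A):=\max\{\lambda_{\max}(A),0\}$ is subadditive and positively homogeneous on symmetric matrices. The relations $\lesssim$ and $\asymp$ hide universal constants. Throughout, $m$, $\kappa$ and $H$ are defined by

$$m:=\min(n,d)+15,\qquad \kappa\log\kappa=\log m,\qquad H:=2nL_n(P).$$

Thus $\kappa\ge e$ and $\kappa\asymp\log m/\log\log m$. No estimator below uses $H$.

## 2 Method and Main Results

Section 2.1 bounds the fluctuation of a clipped sum in terms of $H$, and Section 2.2 does the same for its bias. Section 2.3 defines the selection rule and states the matching bounds. Section 2.4 relates them to worst-case rates. The proofs are in the appendices.

### 2.1 Fluctuations of clipped sums

For a measurable function $w:\mathbb R^d\to[0,1]$, put $S_w:=\sum_iw(Z_i)X_i$. A fixed downweighting rule inherits the lower tail of the sample covariance.

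**Lemma 1 (Downward fluctuation).** For every such $w$,

$$\mathbb E\lambda_+(\mathbb ES_w-S_w)\le2\,\mathbb E\lambda_+\Big(n\Sigma-\sum_iX_i\Big)+\sqrt n\,\|\Sigma\|\le H .$$

The next result converts downward fluctuations into upward ones.

**Theorem 2 (Reflection inequality).** Let $W_1,\dots,W_n$ be independent, centered, symmetric $D\times D$ random matrices with $\lambda_{\max}(W_i)-\lambda_{\min}(W_i)\le R$, where $R>0$. For $Y=\sum_iW_i$ and every $b>0$,

$$\mathbb E\lambda_{\max}(Y)\le\frac{b\,\mathbb E\lambda_{\max}(-Y)+R\log D}{\log(1+b)} .$$

**Proposition 3 (Upward fluctuation).** If $w(z)\|z\|^2\le t$ for all $z$, then

$$\mathbb E\lambda_+(S_w-\mathbb ES_w)\le\sqrt\kappa\,H+9\kappa t .$$

The coefficient of $t$ has order $\kappa$, whereas the matrix Bernstein inequality gives order $\log d$. This difference is what makes the final ratio sharp.

### 2.2 Tail counts and tail energy

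Define the tail-count matrix

$$N(t):=\sum_{i=1}^n\mathbf 1\{\|Z_i\|^2>t\}\,u_iu_i^\top,\qquad\text{so that}\qquad S(t)=\int_0^tN(s)\,ds. \tag{1}$$

Its trace is the number of clipped observations. Its operator norm measures how many of them point in a common direction. The clipping bias is the matrix tail energy $n^{-1}\int_t^\infty\mathbb EN(s)\,ds$, whose trace is the functional used by He and Yan. We bound its operator norm directly.

**Lemma 4 (Tail counts and bias).** For every $t>0$,

$$\mu(t):=\|\mathbb EN(t)\|\le96\frac{H^2}{t^2}+6\frac Ht, \tag{2}$$

$$\|n\Sigma-\mathbb ES(t)\|\le4H+700\frac{H^2}t. \tag{3}$$

Add the bounds of Lemma 1, Proposition 3 and (3), and use $(\sqrt\kappa+5)H\le5\sqrt\kappa H\le\kappa t+7H^2/t$. This gives, for every fixed $t>0$,

$$\mathbb E\|S(t)-n\Sigma\|\le10\kappa t+710\frac{H^2}t. \tag{4}$$

### 2.3 Main result

The right side of (4) is smallest at a level of order $H/\sqrt\kappa$, which is unknown. Our rule clips as much as possible while keeping the tail count of order $\kappa$ in every direction:

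$$\hat t:=\min\{t\ge0:\ \|N(t)\|\le24\kappa\}.$$

**Theorem 5 (Guarantee for every distribution).** For all $n$, $d$ and $P$,

$$\mathbb E\|\hat\Sigma(\hat t)-\Sigma\|\le1500\sqrt\kappa\,L_n(P)\le1500\sqrt\kappa\,O_n(P).$$

The factor $\sqrt\kappa$ is necessary for all estimators, whether or not they are based on downweighting.

**Theorem 6 (Matching lower bound).** Suppose that $\min(n,d)$ exceeds a universal constant. For every estimator $\tilde\Sigma$, even one given $2n$ observations, there is a centered, finitely supported $P$ such that

$$\mathbb P\Big(\|\tilde\Sigma-\Sigma\|\ge\frac{\sqrt\kappa}{64}\,O_n(P)\Big)\ge\frac12 .$$

The two largest eigenvalues of its covariance satisfy $\lambda_2(\Sigma)\ge\lambda_1(\Sigma)/2$.

The parametric term in the benchmarks matters only when one eigenvalue dominates all the others.

**Proposition 7 (The parametric term).** If $d\ge2$, then $\lambda_2(\Sigma)/\sqrt n\lesssim\mathbb E\Lambda$.

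The last three results give the following conclusion.

**Corollary 8 (Optimal competitive ratio).** If $\min(n,d)$ exceeds a universal constant, then

$$\inf_{\tilde\Sigma}\sup_P\frac{\mathbb E\|\tilde\Sigma-\Sigma\|}{O_n(P)}\ \asymp\ \inf_{\tilde\Sigma}\sup_P\frac{\mathbb E\|\tilde\Sigma-\Sigma\|}{L_n(P)}\ \asymp\ \sqrt{\frac{\log m}{\log\log m}},$$

and $\hat\Sigma(\hat t)$ attains this order. Over distributions with $\lambda_2(\Sigma)\ge\lambda_1(\Sigma)/2$, the same holds with the denominators $\mathbb E\,\mathrm{Opt}$ and $\mathbb E\Lambda$.

Since $\|N(t)\|$ is a nonincreasing, right-continuous step function, the rule needs one sort and $O(\log n)$ largest-eigenvalue computations.

> **Algorithm 1 (Tail-count clipping).**
> 1. Solve $\kappa\log\kappa=\log(\min(n,d)+15)$.
> 2. Sort the numbers $0,\|Z_1\|^2,\dots,\|Z_n\|^2$.
> 3. By bisection, find the smallest of them, $\hat t$, for which $\|N(\hat t)\|\le24\kappa$.
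> 4. Return $\hat\Sigma(\hat t)$.

### 2.4 Relation to optimal rates

Any bound on the expected lower deviation can be inserted into Theorem 5 without changing the estimator. For example, suppose that $P$ is centered and $\mathbb E\langle Z,v\rangle^4\le M^4(v^\top\Sigma v)^2$ for all $v$. Let $r=\operatorname{tr}\Sigma/\|\Sigma\|$ and $a=M^2\|\Sigma\|\sqrt{n/r}$. Abdalla and Zhivotovskiy (2026, Proposition 4 of the arXiv version) show that, with probability at least $1-e^{-y}$,

$$\sup_{\|v\|=1}\Big|\frac1n\sum_i\min\{\langle Z_i,v\rangle^2,a\}-v^\top\Sigma v\Big|\lesssim M^2\|\Sigma\|\Big(\sqrt{\frac rn}+\frac y{\sqrt{rn}}\Big).$$

The left side is at least $\Lambda$, so

$$\mathbb E\|\hat\Sigma(\hat t)-\Sigma\|\lesssim\sqrt\kappa\,M^2\|\Sigma\|\sqrt{r/n}.$$

The calibration remainder of He and Yan exceeds the optimal rate by a factor $\sqrt r$. Here the whole risk is within a factor $\sqrt\kappa$ of that rate. On this particular class, the direct estimators cited in Section 1 have no logarithmic factor, and we do not improve their worst-case rate. Theorem 5 also applies outside every such class, and its bound adapts to the individual distribution.

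## 3 Extensions

### 3.1 High confidence and contamination

Fix an integer $q\ge1$ with $K:=100q\le n$. Form $K$ disjoint blocks of size $\lfloor n/K\rfloor$, and let $\hat\Sigma_j(t)$ be the clipped estimator on block $j$. Define

$$g(v):=\operatorname*{median}_{j\le K}\ \sup_{t\ge0}\Big\{v^\top\hat\Sigma_j(t)v-\frac{4000\kappa t}n\Big\},\qquad\tilde\Sigma_q\in\operatorname*{arg\,min}_{A=A^\top}\ \sup_{\|v\|=1}|v^\top Av-g(v)|.$$

This is a directional median of means in the style of Lugosi and Mendelson (2019). The penalized supremum removes the need to choose a level.

**Theorem 9 (High-confidence bound).** Let

$$\omega_q:=\sup_{\|v\|=1}\Big(\mathbb E\big(v^\top(\Sigma-\hat\Sigma_n)v\big)_+^q\Big)^{1/q}+\|\Sigma\|\sqrt{q/n}.$$

For every $P$, with probability at least $1-e^{-q}$,

$$\|\tilde\Sigma_q-\Sigma\|\lesssim\sqrt\kappa\,L_n(P)+\omega_q,$$

even if an adversary replaces up to $q$ observations after seeing the sample.

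The confidence level enters only through one-dimensional lower tails, with a constant coefficient. The first term of $\omega_q$ is at most $(\mathbb E\,\mathrm{Opt}^q)^{1/q}$.

### 3.2 Relative error

For invertible $\Sigma$, put $\epsilon_n(P):=\mathbb E\big(1-\lambda_{\min}(\Sigma^{-1/2}\hat\Sigma_n\Sigma^{-1/2})\big)_+$.

**Theorem 10 (Affine-equivariant version).** There are universal constants $c,C>0$ and an affine-equivariant clipped estimator $\check\Sigma$, based on $2n$ observations and on no information about $P$, with the following property. If $d\ge2$ and $\sqrt\kappa\,\epsilon_n(P)\le c$, then with probability at least $0.9$,

$$\|\Sigma^{-1/2}\check\Sigma\,\Sigma^{-1/2}-I\|\le C\sqrt\kappa\,\epsilon_n(P).$$

As $d\to\infty$ with $n\ge d^4$, no estimator has this property with $C\sqrt\kappa$ replaced by $o(\sqrt\kappa)$.

Here equivariance refers to invertible linear maps of the data. Thus a sufficiently accurate lower bound on the smallest eigenvalue yields a two-sided estimator, with no assumption on the upper tail. The construction in Appendix D.2 uses iterated whitening, as do Ostrovskii and Rudi (2019).

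## 4 Discussion and conclusion

The lower deviation of the sample covariance is an error that no downweighting can remove. We have shown that the upper deviation can be reduced to $\sqrt\kappa$ times this error, up to the parametric term, and in general no further. One clipping radius, chosen from the tail-count matrix, suffices.

Optimality here refers to the worst ratio over distributions. On a particular distribution another estimator may do better. The numerical constants, including the threshold $24\kappa$, were chosen to keep the proofs short and have not been tuned for practice.

The lower bound concerns constant confidence. We do not know whether a constant ratio against $(\mathbb E\,\mathrm{Opt}^q)^{1/q}+\|\Sigma\|\sqrt{q/n}$ is possible once $q\ge\log m$. We also have no efficient algorithm for the estimator of Theorem 9.

## A Proofs of the Fluctuation Bounds

We use the symmetrization, contraction, Khintchine–Kahane, Efron–Stein, bounded-differences and Fano inequalities in their standard forms; see Boucheron et al. (2013). We also use two matrix results.

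**(F1)** (Stahl, 2013, in the form given by Eremenko, 2015.) For symmetric $A$ and $W$, there is a finite nonnegative measure $\rho$ on $[\lambda_{\min}(W),\lambda_{\max}(W)]$ such that $\operatorname{tr}e^{A+sW}=\int e^{sx}\,d\rho(x)$ for all real $s$.

**(F2)** (Tropp, 2012, Lemmas 3.4 and 5.8.) If $N$ is a sum of independent random matrices $0\preceq U_i\preceq I$, then $\mathbb E\operatorname{tr}e^{\theta N}\le\operatorname{tr}\exp\big((e^\theta-1)\mathbb EN\big)$ for all $\theta>0$.

### A.1 Proof of Lemma 1

Since $w=\int_0^1\mathbf 1\{w>s\}\,ds$ and $\lambda_+$ is convex, it suffices to treat $w=\mathbf 1_{\mathcal A}$. Let $p=P(\mathcal A)$. The cases $p=0$ and $p=1$ are immediate. Otherwise put

$$M_1=\mathbb E[X_1\mid Z_1\in\mathcal A],\quad M_0=\mathbb E[X_1\mid Z_1\notin\mathcal A],\quad\zeta=\sum_i(w(Z_i)-p),\quad Y=n\Sigma-\sum_iX_i .$$

Let $\mathcal F_0$ be generated by the indicators $w(Z_i)$, and $\mathcal F_1$ by these indicators and the vectors $w(Z_i)Z_i$. Then

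$$\mathbb E[Y\mid\mathcal F_0]=-\zeta(M_1-M_0),\qquad\mathbb E[Y\mid\mathcal F_1]=\mathbb ES_w-S_w+\zeta M_0 .$$

Because $M_0=\Sigma-p(M_1-M_0)$, it follows that

$$\mathbb ES_w-S_w=\mathbb E[Y\mid\mathcal F_1]+p\,\zeta(M_1-M_0)-\zeta\Sigma .$$

Apply $\mathbb E\lambda_+$ to each term. By Jensen's inequality, the first contributes at most $\mathbb E\lambda_+(Y)$.

For any fixed matrix $M$, the equality $\mathbb E\zeta_+=\mathbb E\zeta_-$ gives $\mathbb E\lambda_+(\zeta M)=\mathbb E\lambda_+(-\zeta M)$. The second term therefore contributes $p\,\mathbb E\lambda_+(\mathbb E[Y\mid\mathcal F_0])\le\mathbb E\lambda_+(Y)$. The third contributes at most $\|\Sigma\|\,\mathbb E|\zeta|\le\sqrt n\|\Sigma\|$. ∎

The proof uses only that $X_i$ is an integrable symmetric-matrix-valued function of $Z_i$. The first inequality of the lemma thus also holds for the scalars $v^\top X_iv$, with $v^\top\Sigma v$ in place of $\Sigma$.

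### A.2 Proof of Theorem 2

Let $\Phi(A)=\log\operatorname{tr}e^A$, $\theta=R^{-1}\log(1+b)$ and $\theta'=b/R$. Fix symmetric matrices $A$ and $W$, where the spectrum of $W$ has diameter at most $R$, and set $\psi(s)=\Phi(A+sW)$.

By (F1), $\psi''(s)$ and $\psi'''(s)$ are the variance and the third central moment of a probability law on an interval of length at most $R$. Hence $\psi'''\le R\psi''$, and $e^{-Rs}\psi''(s)$ is nonincreasing. For $s\ge0$ this gives

$$\psi''(s)\le e^{Rs}\psi''(0),\qquad\psi''(-s)\ge e^{-Rs}\psi''(0).$$

Integrate twice and use $1-e^{-b}\le\log(1+b)$ to obtain

$$\begin{aligned}\psi(\theta)-\psi(0)-\theta\psi'(0)&\le\frac{\psi''(0)}{R^2}\big(b-\log(1+b)\big)\\&\le\frac{\psi''(0)}{R^2}\big(b-1+e^{-b}\big)\le\psi(-\theta')-\psi(0)+\theta'\psi'(0).\end{aligned}$$

The derivative $\psi'(0)=\operatorname{tr}(e^AW)/\operatorname{tr}e^A$ is linear in $W$. Taking $W=W_i$ and averaging therefore yields

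$$\mathbb E\Phi(A+\theta W_i)\le\mathbb E\Phi(A-\theta'W_i)\qquad\text{for every fixed }A.$$

Apply this for $i=1,\dots,n$, conditionally on the other summands, with $A=\theta\sum_{j>i}W_j-\theta'\sum_{j<i}W_j$. We get

$$\theta\,\mathbb E\lambda_{\max}(Y)\le\mathbb E\Phi(\theta Y)\le\mathbb E\Phi(-\theta'Y)\le\theta'\,\mathbb E\lambda_{\max}(-Y)+\log D .$$

Dividing by $\theta$ proves the theorem. ∎

### A.3 Proof of Proposition 3

We first reduce the dimension. Let $(G_{ij})_{i,j\le n}$ be independent copies of $G=w(Z_1)X_1$. Let $J_1,\dots,J_n$ be independent uniform indices in $\{1,\dots,n\}$, independent of this array. Put

$$\bar G_i=\frac1n\sum_jG_{ij},\qquad Y=\sum_i(G_{iJ_i}-\bar G_i),\qquad Q=\sum_i(\bar G_i-\mathbb EG).$$

Then $Y+Q$ has the law of $S_w-\mathbb ES_w$. Since $G$ has rank at most one, $\|G\|_F\le t$, and so $\mathbb E\|Q\|\le(\mathbb E\|Q\|_F^2)^{1/2}\le t$. Lemma 1 now gives $\mathbb E\lambda_+(-Y)\le H+t$.

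Condition on the array. The summands of $Y$ are then independent and centered, with spectra in $[-t,t]$. They act on a common subspace of dimension at most $\min(d,n^2)$. Restrict them to this subspace and append a zero row and column, which turns $\lambda_+$ into $\lambda_{\max}$. The resulting dimension is at most $m^2$.

Apply Theorem 2 with $R=2t$ and $1+b=\sqrt\kappa$, noting that $b/\log(1+b)\le1+b$. After averaging over the array,

$$\mathbb E\lambda_+(Y+Q)\le t+\sqrt\kappa(H+t)+\frac{4t\log m}{\frac12\log\kappa}=\sqrt\kappa H+(1+\sqrt\kappa+8\kappa)t .$$

Finally, $1+\sqrt\kappa\le\kappa$ because $\kappa\ge e$. ∎

## B Proof of the Tail-Count and Bias Bounds

### B.1 Proof of (2)

Write $x=H/t$ and $\mu=\mu(t)$. Suppose first that $\mu>n/2$. Since $t\,\mathbb EN(t)\preceq n\Sigma$, we have $t\le2\|\Sigma\|\le H/\sqrt n$. Then $\mu\le n\le x^2$.

Now let $0<\mu\le n/2$, and let $v$ be a unit top eigenvector of $\mathbb EN(t)$. Put

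$$U_i=\mathbf 1\{\|Z_i\|^2>t\}u_iu_i^\top,\qquad W_i=\mathbb EU_i-U_i,\qquad Y=\sum_iW_i .$$

The matrix $tN(t)$ has the form $S_w$, so Lemma 1 gives $\mathbb E\lambda_+(Y)\le x$. As $U_i^2=U_i$,

$$V:=\mathbb EY^2=\mathbb EN(t)-\frac{(\mathbb EN(t))^2}n,\qquad\|V\|\le\mu,\qquad v^\top Vv\ge\frac\mu2 .$$

Independence and centering give

$$\mathbb EY^4=\sum_i\mathbb EW_i^4+\sum_{i\ne j}\mathbb E\big(W_i^2W_j^2+W_iW_j^2W_i+W_iW_jW_iW_j\big).$$

Evaluate the quadratic form at $v$. The first sum contributes at most $\mu$, because $\|W_i\|\le1$. The terms $W_i^2W_j^2$ contribute $(1-1/n)v^\top V^2v\le\mu^2$. The terms $W_iW_j^2W_i$ contribute $\sum_{i\neq j}\mathbb E\|W_jW_iv\|^2\le\mu^2$. By Cauchy–Schwarz, this last sum also bounds the contribution of the terms $W_iW_jW_iW_j$.

Let $\xi$ be a real random variable whose law is the mean spectral measure of $Y$ at $v$, so that $\mathbb Ef(\xi)=\mathbb E\,v^\top f(Y)v$. We have shown that

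$$\mathbb E\xi=0,\qquad\mathbb E|\xi|=2\mathbb E\xi_+\le2x,\qquad\mathbb E\xi^2\ge\mu/2,\qquad\mathbb E\xi^4\le\mu+3\mu^2 .$$

Hölder's inequality $(\mathbb E\xi^2)^3\le(\mathbb E|\xi|)^2\,\mathbb E\xi^4$ gives $\mu^2\le32x^2+96x^2\mu$. Hence $\mu\le96x^2+6x$. ∎

### B.2 Proof of (3)

First take $t=100H$, for which (2) gives $\mu(t)\le1/8$. Put

$$y_i=(\|Z_i\|^2-t)_+^{1/2}u_i,\qquad T=\sum_iy_iy_i^\top,\qquad B=\mathbb ET=n\Sigma-\mathbb ES(t).$$

We show that $\beta:=\|B\|\le4H$. Assume $\beta>0$, and let $v$ be a unit top eigenvector of $B$. The variable $\Lambda'=\lambda_+(B-T)$ has mean at most $H$ by Lemma 1, and $\beta vv^\top\preceq T+\Lambda'I$.

The function $f(x)=\beta x/(\beta+x)$ is operator monotone and $1$-Lipschitz on $[0,\infty)$. Therefore

$$\frac\beta2=v^\top f(\beta vv^\top)v\le\mathbb E\,v^\top f(T+\Lambda'I)v\le\mathbb E\,v^\top f(T)v+H. \tag{5}$$

Let $R_i=(\beta I+T-y_iy_i^\top)^{-1}$, which is independent of $Z_i$. By the Sherman–Morrison formula,

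$$v^\top f(T)v=\sum_i\frac{\langle v,y_i\rangle}{1+y_i^\top R_iy_i}\,\langle y_i,\beta R_iv\rangle .$$

Since $\|\beta R_iv\|\le1$ and $\mathbb Ey_iy_i^\top=B/n$, we have $\sum_i\mathbb E\langle y_i,\beta R_iv\rangle^2\le\beta$.

For the other factor, use $(1+a)^2\ge4a$, the inequality $(u^\top R_iu)^{-1}\le u^\top R_i^{-1}u$ for unit $u$, and $\mathbb ER_i^{-1}\preceq2\beta I$. These give

$$\sum_i\mathbb E\frac{\langle v,y_i\rangle^2}{(1+y_i^\top R_iy_i)^2}\le\frac14\sum_i\mathbb E\Big[\mathbf 1\{y_i\ne0\}\langle v,u_i\rangle^2\,u_i^\top R_i^{-1}u_i\Big]\le\frac{\beta\mu(t)}2\le\frac\beta{16}.$$

By Cauchy–Schwarz, $\mathbb E\,v^\top f(T)v\le\beta/4$. Then (5) gives $\beta\le4H$.

The bias decreases with $t$, so (3) holds for $t\ge100H$. For $s\le100H$, (2) gives $\mu(s)\le696H^2/s^2$. Hence, for $t<100H$, (1) yields

$$\|n\Sigma-\mathbb ES(t)\|\le4H+\int_t^{100H}\mu(s)\,ds\le4H+696\frac{H^2}t .\qquad∎$$

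## C Proofs of the Main Results

### C.1 Proof of Theorem 5

Set $k=24\kappa$, $t_0=10H/\sqrt\kappa$, $t_1=100\sqrt\kappa H$ and $F(s)=\|N(s)\|$. By definition, $F(s)\le k$ for $s\ge\hat t$ and $F(s)>k$ for $s<\hat t$. Using (1) in the cases $\hat t\le t_0$ and $\hat t>t_0$, we obtain

$$\|S(\hat t)-S(t_0)\|\le kt_0+\int_{t_0}^\infty F(s)\mathbf 1\{F(s)>k\}\,ds. \tag{6}$$

We bound the expected integrand in two ranges.

*Levels $s\ge t_0$.* Apply Proposition 3 to $sN(s)$ and use (2) with $H/s\le\sqrt\kappa/10$. This gives

$$\mathbb EF(s)\le\mu(s)+\frac{\sqrt\kappa H}s+9\kappa\le0.96\kappa+0.6\sqrt\kappa+0.1\kappa+9\kappa\le\frac k2 .$$

Write $F=F(s)$, and let $F_i$ be its value with observation $i$ removed. If $v$ is a unit top eigenvector of $N(s)$, then

$$0\le F-F_i\le\mathbf 1\{\|Z_i\|^2>s\}\langle u_i,v\rangle^2\le1 .$$

Hence $\sum_i(F-F_i)^2\le F$, and the Efron–Stein inequality gives $\operatorname{Var}F\le\mathbb EF\le k/2$. On $\{F>k\}$ we have $(F-\mathbb EF)^2\ge F^2/4\ge kF/4$. Therefore

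$$\mathbb E\big[F\mathbf 1\{F>k\}\big]\le2. \tag{7}$$

*Levels $s\ge t_1$.* Let $\nu=100H/s=\kappa^{-1/2}t_1/s\le1$. By (2), $\mu(s)\le\nu$, so $\operatorname{tr}\mathbb EN(s)\le\min(n,d)\le m$. Apply (F2) with $e^\theta=1+1/\nu$. Since $e^y-1\le2y$ on $[0,1]$,

$$\mathbb E(e^{\theta F}-1)\le\mathbb E\operatorname{tr}\big(e^{\theta N(s)}-I\big)\le\operatorname{tr}\big(e^{\mathbb EN(s)/\nu}-I\big)\le\frac{2m}\nu .$$

The function $y/(e^{\theta y}-1)$ is decreasing, $e^{\theta k}-1\ge\nu^{-k}$, and $m=\kappa^\kappa$. It follows that

$$\mathbb E\big[F\mathbf 1\{F>k\}\big]\le2km\,\nu^{k-1}=48\,\kappa^{3/2-11\kappa}\Big(\frac{t_1}s\Big)^{k-1}\le\Big(\frac{t_1}s\Big)^2. \tag{8}$$

By (7) and (8), the integral in (6) has expectation at most $3t_1$. Adding (4) at $t_0$ gives

$$\mathbb E\|S(\hat t)-n\Sigma\|\le34\kappa t_0+710\frac{H^2}{t_0}+3t_1=711\sqrt\kappa H .$$

Divide by $n$ and recall that $H=2nL_n(P)$. ∎

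### C.2 Proof of Theorem 6

In the construction, one of many rare directions is more frequent than the others. The oracle knows which one, but the sample does not reveal it.

Put $D=\min(d,\lfloor n^{1/4}\rfloor)$, $h=\sqrt\kappa/4$, and

$$p=1-\frac{h^2+(D-1)h}n,\qquad a=\frac{h^3D}{pn}.$$

When $\min(n,d)$ is large, we have $h\ge2$, $2h^2\le D$, $\log D\ge\frac15\log m$, $p\ge1/2$ and $a<1$.

For $j\le D$, define $P_j$ by the following masses, each divided equally between the two signs:

- mass $h^2/n$ at $\pm e_j$;
- mass $h/n$ at $\pm e_i$, for each $i\le D$ with $i\ne j$;
- mass $p/D$ at $\pm\sqrt a\,e_i$, for each $i\le D$.

The matrix $n\Sigma_j$ is diagonal. Its $j$th entry is $h^3+h^2$, and its other nonzero entries equal $h^3+h$. In particular, $\lambda_2(\Sigma_j)\ge\lambda_1(\Sigma_j)/2$.

*The oracle.* Every observation lies on a coordinate axis. The oracle can scale each excessive diagonal entry of $\hat\Sigma_n$ down to its true value, so $\mathrm{Opt}=\Lambda$.

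Consider the diagonal of $n\Sigma_j-\sum_iX_i$. The unit-length observations leave a deficit of at most $h$ in every coordinate other than $j$. In coordinate $j$ their deficit has expected positive part at most $h$, since their count has variance at most $h^2$. The centered sum of the matrices $X_i\mathbf 1\{\|Z_i\|<1\}$ has expected Frobenius norm at most

$$a\sqrt n\le\frac{2h^3D}{\sqrt n}\le\frac{hD^2}{\sqrt n}\le h .$$

Also $\sqrt n\|\Sigma_j\|\le2h^3/\sqrt n\le h$. Hence

$$\mathbb E\Lambda\le\frac{3h}n,\qquad O_n(P_j)\le\frac{4h}n. \tag{9}$$

*An arbitrary estimator.* For $i\ne j$, we have $\|\Sigma_i-\Sigma_j\|=(h^2-h)/n\ge h^2/(2n)$, and

$$\mathrm{KL}\big(P_i^{\otimes2n}\,\|\,P_j^{\otimes2n}\big)=2(h^2-h)\log h\le\frac{\kappa\log\kappa}{16}=\frac{\log m}{16}.$$

By Fano's inequality, every rule for identifying $j$ errs, for some $j$, with probability at least

$$1-\frac{\frac1{16}\log m+\log2}{\log D}\ge\frac12 .$$

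Apply this to the rule that selects the matrix $\Sigma_j$ nearest to $\tilde\Sigma$. For some $j$, with probability at least $1/2$ under $P_j$,

$$\|\tilde\Sigma-\Sigma_j\|\ge\frac{h^2}{4n}\ge\frac h{16}\,O_n(P_j)=\frac{\sqrt\kappa}{64}\,O_n(P_j). \tag{10}$$

This proves the theorem. ∎

### C.3 Proof of Proposition 7

Let $W_i$ be the compression of $\Sigma-X_i$ to the plane spanned by two leading eigenvectors of $\Sigma$, and put $Y=\sum_iW_i$. This plane contains a unit vector orthogonal to $Z_i$, so $\|W_i\|_F\ge\lambda_2(\Sigma)$.

Symmetrization and the Khintchine–Kahane inequality give $\sqrt n\,\lambda_2(\Sigma)\lesssim\mathbb E\|Y\|_F$. Since $\mathbb E\operatorname{tr}Y=0$,

$$\mathbb E\|Y\|_F\le\mathbb E\operatorname{tr}|Y|=2\,\mathbb E\operatorname{tr}Y_+\le4n\,\mathbb E\Lambda .\qquad∎$$

## D Proofs of the Extensions

### D.1 Proof of Theorem 9

Let $n'=\lfloor n/K\rfloor\ge n/(2K)$. Until the last step we work with the uncorrupted sample. Write $\Delta_j(t)=\hat\Sigma_j(t)-\mathbb E\hat\Sigma_j(t)$.

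*One direction.* Fix a unit vector $v$, and let $\Xi_j$ be the sum of $v^\top(\Sigma-X_i)v$ over block $j$. Conditional Jensen, the arithmetic–geometric mean inequality and independence give

$$(n\omega_q)^q\ge\mathbb E\Big(\sum_{j\le q}\Xi_j\Big)_+^q\ge q^q\,\mathbb E\prod_{j\le q}(\Xi_j)_+=\big(q\,\mathbb E(\Xi_1)_+\big)^q .$$

Apply the scalar form of Lemma 1 within one block. For every $t$,

$$\mathbb E|v^\top\Delta_j(t)v|\le\frac2{n'}\Big(\frac{2n\omega_q}q+\sqrt{n'}\,\|\Sigma\|\Big)\le830\,\omega_q. \tag{11}$$

*All directions, at two levels.* Set $s=1000(\sqrt\kappa H/n+\omega_q)$ and $t_*=ns/\kappa$. Fix $t\in\{t_*,2t_*\}$. By (3), $\|\mathbb E\hat\Sigma_j(t)-\Sigma\|\le s$. By Jensen's inequality, Lemma 1 and Proposition 3,

$$\mathbb E\Big\|\sum_j\Delta_j(t)\Big\|\le\frac{\mathbb E\|S(t)-\mathbb ES(t)\|}{n'}\le\frac{2K}n\cdot10\kappa t\le40Ks .$$

Let $x=1610s$ and $\Psi=\sup_{\|v\|=1}\sum_j\min\{|v^\top\Delta_j(t)v|/x,1\}$. By (11), symmetrization, contraction and desymmetrization,

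$$\mathbb E\Psi\le\frac{Ks}x+\frac4x\,\mathbb E\Big\|\sum_j\Delta_j(t)\Big\|\le\frac K{10}.$$

Changing one block changes $\Psi$ by at most one, so $\mathbb P(\Psi>K/5)\le e^{-K/50}=e^{-2q}$. Thus $\Psi\le K/5$ at both levels with probability at least $1-2e^{-2q}\ge1-e^{-q}$.

*All levels.* On this event, fix any unit $v$. At least $K-2K/5-q>K/2$ blocks are untouched by the adversary and satisfy

$$|\phi_j(t_*)|,\ |\phi_j(2t_*)|\le1611s,\qquad\text{where }\phi_j(t):=v^\top(\hat\Sigma_j(t)-\Sigma)v .$$

Each $\phi_j$ is nondecreasing and concave. On these blocks, therefore, $\phi_j(t)\le1611s+3222\,st/t_*$ for all $t\ge0$. The penalty in the definition of $g$ equals $4000\,st/t_*$, and so

$$-5611s\le\sup_{t\ge0}\Big\{\phi_j(t)-\frac{4000\,st}{t_*}\Big\}\le1611s .$$

The lower bound comes from $t=t_*$. Taking the median gives $|g(v)-v^\top\Sigma v|\le5611s$ for every unit $v$. The definition of $\tilde\Sigma_q$ then gives $\|\tilde\Sigma_q-\Sigma\|\le2\cdot5611s$. ∎

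### D.2 Proof of Theorem 10

*Construction.* Set $t=n/(10^4\kappa)$ and $J=\lceil\log_2(400d)\rceil$. Using the first $n$ observations, define

$$T(A)=\frac1n\sum_{i\le n}\min\Big\{1,\frac t{Z_i^\top A^{-1}Z_i}\Big\}X_i,\qquad A_0=2\hat\Sigma_n,\qquad A_{j+1}=2T(A_j).$$

If $\hat\Sigma_n$ is singular, return zero. Otherwise every $A_j$ is invertible. Run Algorithm 1 on the vectors $A_J^{-1/2}Z_i$, $n<i\le2n$, and multiply its output by $A_J^{1/2}$ on both sides to obtain $\check\Sigma$.

The matrices $A_j$ are equivariant under invertible linear maps, and Algorithm 1 is equivariant under orthogonal maps. Hence $\check\Sigma$ is equivariant, and we may assume $\Sigma=I$.

*Upper bound.* Proposition 7 gives $L_n(P)\lesssim\epsilon_n(P)$. By (4) and Markov's inequality, the event

$$\|\hat\Sigma(t)-I\|\le\tfrac18,\qquad\|\hat\Sigma(2t)-I\|\le\tfrac18,\qquad\operatorname{tr}\hat\Sigma_n\le100d$$

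fails with probability at most $0.024+C'\kappa\,\epsilon_n(P)^2+0.01$, where $C'$ is universal. This is at most $0.05$ when $c$ is small.

On this event, $I\preceq A_0\preceq200d\,I$. If $I\preceq A\preceq\alpha I$ with $\alpha\ge2$, then monotonicity and concavity of clipping give

$$\tfrac78I\preceq\hat\Sigma(t)\preceq T(A)\preceq\hat\Sigma(\alpha t)\preceq\hat\Sigma(2t)+(\alpha-2)\big(\hat\Sigma(2t)-\hat\Sigma(t)\big)\preceq\big(\tfrac58+\tfrac\alpha4\big)I .$$

Thus $I\preceq2T(A)\preceq(5/4+\alpha/2)I$. By induction,

$$I\preceq A_J\preceq\big(\tfrac52+200d\,2^{-J}\big)I\preceq3I .$$

Condition on the first half of the sample. Since $\|A_J^{-1/2}\|\le1$, the law of $A_J^{-1/2}Z$ has benchmark $L_n$ at most $L_n(P)$. By Theorem 5, the conditional expectation of $\|\check\Sigma-I\|$ is at most $4500\sqrt\kappa L_n(P)$. Markov's inequality at level $0.05$ proves the upper bound.

*Lower bound.* If $n\ge d^4$, then $D=d$ in Appendix C.2, and $h^3I\preceq n\Sigma_j\preceq2h^3I$. By (9), $\epsilon_n(P_j)\le3/h^2$. Hence $\sqrt\kappa\,\epsilon_n(P_j)\le12/h\le c$ for large $d$. By (10), for every estimator there is a $j$ such that, with probability at least $1/2$, its relative error is at least

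$$\frac1{8h}\ge\frac{\sqrt\kappa}{96}\,\epsilon_n(P_j).\qquad∎$$
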